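# Open string amplitudes and a no-ghost theorem for neural networks of finite width per scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural-network representations of the worldsheet reproduce string amplitudes when the width is sent to infinity at fixed cutoff. We ask what survives when the number of neurons per worldsheet scale stays finite. We consider Poisson sums of independent, sign-symmetric neurons of arbitrary integrable shape, and require Möbius invariance, reflection positivity and the integer-spaced levels of a string. On the sphere these requirements force the field to be Gaussian. On the boundary of the disk the solutions are exactly the conformally invariant networks of step neurons, plus a free field. Their tree amplitudes are Koba–Nielsen integrals with $\alpha'p^2$ replaced by the Lévy exponent of the output weights. Combined with $D\ge3$ free Minkowski directions, these amplitudes are ghost-free if and only if $D+r\le26$, where $r$ is the number of values taken by the output weight plus the rank of the free part. Within this class, a single binary weight is therefore consistent at every width when $D\le24$, while Gaussian weights produce a ghost at every finite width.

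## 1 Introduction

Tree amplitudes of the bosonic string are integrals of free-field correlators over the sphere or the disk [1]. Their consistency is delicate. Möbius invariance gives duality between channels, but the absence of negative-norm states rests on the Virasoro conditions and on the bound of 26 on the spacetime dimension [2, 3]. Deformations with nonlinear trajectories can pass four-point tests [4], yet several proposed deformations fail factorization at higher multiplicity [5].

Neural-network field theory defines a field by an architecture and a probability law for its parameters [6, 7]. At infinite width the field is Gaussian, and finite width introduces interactions. Recent theorems show that broad classes of networks with a fixed finite number of neurons violate reflection positivity or another Euclidean axiom [8, 9].

Frank and Halverson realized the bosonic string by an infinitely wide network of cosine features [10]. Ageev and Ageeva added excited insertions and D-branes [11]. Virasoro symmetry and the critical dimension have also been recovered in Gaussian limits [12, 13]. The meaning of finite width was left open. Reference [10] asks how different architectures correct the Veneziano amplitude and whether the corrections are relevant to string theory. Reference [11] proposes them as a way to study worldsheet interactions.

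We answer these questions at tree level for networks of independent neurons that keep conformal invariance, reflection positivity and the string level structure. These are conditions (C1)–(C3) of Section 2. Throughout, *finite width* means a finite mean number $n$ of neurons active at a point per logarithmic interval of scales. The total number of neurons is finite at finite cutoff and diverges as the cutoff is removed, but no central limit is taken.

First, closed strings admit no finite-width correction in this class. On the sphere the three conditions force the field to be Gaussian (Theorem 1).

Second, open strings on a D-brane do admit such corrections, and we find all of them. The conditions force every neuron to be a step function and fix the distribution of its thresholds. Only the weight distribution and a Gaussian part remain free (Theorems 2 and 3). If the output weight is $a$, the whole effect of finite width on tree amplitudes is the replacement

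$$\alpha'p^2\ \longrightarrow\ \psi(p)=n\,\mathbb E[1-\cos(p\cdot a)]$$

in every planar channel.

Third, we determine which of these amplitudes are ghost-free. With $D\ge3$ additional free Minkowski directions, each value of the output weight counts as one dimension towards the critical 26 (Theorem 4). If instead a rotation-invariant step network with exponential moments also generates the time direction, there is a ghost at the massless level (Theorem 5).

Several ingredients are known. Poisson sums of intervals are the fields behind the cascades of Barral and Mandelbrot [14] and of Bacry and Muzy [15], and the product formula in Theorem 2 is a version on the circle of the multipoint formula of [15]. Freivogel and Kleban [16] studied Poisson sums of disks with weights $\pm1$. They found dimensions proportional to $1-\cos p$ and a non-analytic four-point function. The embedding of momentum space that we use is a screw line of von Neumann and Schoenberg [17]. The new results are the classification of architectures and the ghost analysis of the resulting amplitudes.

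Section 2 defines the ensembles. Section 3 determines their four-point function and treats the sphere. Section 4 constructs and classifies the boundary networks, and Section 5 studies their excited states. We set $\alpha'=1$ and use mostly plus signature.

## 2 Neural ensembles at finite width

The input space is the sphere $S^2$ or the boundary $S^1$ of the disk, and the output lies in $\mathbb R^d$. As in [10, 11], the zero mode imposes momentum conservation, so we regard the field modulo constants. On the disk, the Dirichlet directions are frozen along the boundary and drop out.

Consider a network $X=\sum_{i=1}^N f_i$ with independent, identically distributed neurons and a Poisson number $N$ of terms. A neuron may be any integrable function, for example the output of a deep subnetwork. We assume that $f_i$ and $-f_i$ have the same law. The law of $X$ is determined by the intensity $\mathcal N$, which is the mean of $N$ times the law of one neuron.

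Removing the cutoff makes $\mathcal N$ infinite. We also allow an infinitely wide component, which is Gaussian. Accordingly, an **ensemble** is a pair $(C,\mathcal N)$ defining a field by

$$\mathbb E\,e^{i\langle X,\phi\rangle}=\exp\Big(-\tfrac12C(\phi,\phi)-\int\big(1-\cos\langle f,\phi\rangle\big)\,\mathcal N(df)\Big)\tag{2.1}$$

for smooth $\phi$ with $\int\phi=0$. Here $C$ is a continuous positive semidefinite form. The measure $\mathcal N$ is symmetric and $\sigma$-finite, lives on non-constant integrable functions modulo constants, and satisfies

$$\int\min\big(1,\langle f,\phi\rangle^2\big)\,\mathcal N(df)<\infty\quad\text{for all }\phi .\tag{2.2}$$

The infinite-width fields of [10, 11] have $\mathcal N=0$.

Let $X_\eta$ and $f_\eta$ denote averages against a fixed smooth radial bump rescaled to radius $\eta$. For distinct points and $\sum_jp_j=0$, the renormalized vertex correlators are

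$$G=\lim_{\eta\to0}\ \prod_{j=1}^M Z_\eta(p_j)\ \mathbb E\exp\Big(i\sum_{j=1}^M p_j\cdot X_\eta(z_j)\Big),\tag{2.3}$$

where $Z_\eta(p)=Z_\eta(-p)>0$ and $Z_\eta(0)=1$. By (2.1), $G\ge0$. We impose three conditions, all satisfied by the free string.

**(C1) Conformal invariance.** $C$ and $\mathcal N$ are invariant under Möbius transformations and reflections. The limits (2.3) exist and transform as correlators of scalar primaries of dimensions $\Delta(p)$, with unit-normalized two-point functions. The function $\Delta$ is continuous at $p=0$.

In particular, $\Delta(0)=0$ and $\Delta(-p)=\Delta(p)$.

**(C2) Reflection positivity.** In a planar coordinate, insertions in $|x|<1$ with total momentum $P$ define vectors $|p_1,x_1;p_2,x_2;\dots\rangle$ spanning a Hilbert space $\mathcal H_P$. The inner product is the correlator with the bra reflected by $x\to1/\bar x$ and $p\to-p$, including the usual factors $|x|^{-2\Delta(p)}$. Dilations act as $\lambda^H$ with $H$ self-adjoint.

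**(C3) String levels.** The spectrum of $H$ on $\mathcal H_P$ is contained in $\{\Delta(P)+\ell:\ell=0,1,2,\dots\}$. Level zero is spanned by $|P,0\rangle$. On the sphere, states of level one have spin $\pm1$.

## 3 Four-point functions and closed strings on the sphere

### 3.1 Four points on a circle

For cyclically ordered points on a circle, write $p_j=y_j-y_{j-1}$ with $y_0=y_M$, and let $|z_{ij}|$ be the chordal distance. For an even function $\Delta$ vanishing at the origin, define

$$G_\Delta=\prod_{i<j}|z_{ij}|^{e_{ij}},\qquad e_{ij}=\Delta(y_{i-1}-y_j)+\Delta(y_i-y_{j-1})-\Delta(y_i-y_j)-\Delta(y_{i-1}-y_{j-1}).\tag{3.1}$$

Telescoping gives $\sum_{j\ne i}e_{ij}=-2\Delta(p_i)$, so $G_\Delta$ is Möbius covariant with dimensions $\Delta(p_i)$. For $\Delta(p)=p^2$ it is the Koba–Nielsen factor.

**Lemma 1.** *Assume (C1)–(C3), on $S^1$ or on $S^2$. For all sufficiently small momenta, and any four cyclically ordered points on a circle, $G=G_\Delta$.*

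*Proof.* Put

$$\Delta_j=\Delta(p_j),\qquad \sigma=\sum_j\Delta_j,\qquad \Delta_s=\Delta(p_1+p_2),\qquad \Delta_t=\Delta(p_2+p_3).$$

The ratio $F=G/G_\Delta$ depends on the points only through $x=|z_{12}||z_{34}|/(|z_{13}||z_{24}|)\in(0,1)$. We use the radial frame of [18] and place them at $-u,u,1/u,-1/u$ with $0<u<1$. Then $x=4\rho/(1+\rho)^2$, where $\rho=u^2$.

By scale covariance, the level-$\ell$ component of $|p_1,-u;p_2,u\rangle$ is

$$(2u)^{\Delta_s-\Delta_1-\Delta_2}\,u^\ell\,\Psi_\ell(p_1,p_2),$$

with $\Psi_\ell$ independent of $u$. By (C3), $\Psi_0=c(p_1,p_2)\,|p_1+p_2,0\rangle$. The three-point constant $c$ is nonnegative, and $c(p,-p)=1$. Taking an inner product of two such states and dividing by $G_\Delta$ gives

$$F=(1-\rho)^{\sigma-2\Delta_t}(1+\rho)^{2\Delta_s+2\Delta_t-\sigma}\sum_{\ell\ge0}\big\langle\Psi_\ell(-p_4,-p_3),\Psi_\ell(p_1,p_2)\big\rangle\rho^\ell .\tag{3.2}$$

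The states have finite norm for every $u<1$. By Cauchy–Schwarz, the series therefore converges for $|\rho|<1$, and $F$ is holomorphic on $\mathbb C\setminus[1,\infty)$. A cyclic shift of the labels replaces $x$ by $1-x$, so $F$ is also holomorphic on $\mathbb C\setminus(-\infty,0]$. The two domains have connected intersection, hence $F$ is entire.

We next bound its growth. In the diagonal case $p_3=-p_2$, $p_4=-p_1$ we have $\Delta_t=0$. Since $F$ is bounded on $[0,1]$, equation (3.2) gives

$$\sum_\ell\|\Psi_\ell(p_1,p_2)\|^2\rho^\ell\le \text{const}\,(1-\rho)^{-2\Delta_1-2\Delta_2},\qquad 0\le\rho<1 .$$

By Cauchy–Schwarz, the series in (3.2) is then $O((1-|\rho|)^{-\sigma})$ for general momenta.

Write $\rho=(1-\zeta)/(1+\zeta)$ with $\zeta=\sqrt{1-x}$. In the half-plane $\operatorname{Re}x\le\frac12$ we have $|\arg\zeta|<\pi/4$. As $x\to\infty$ there, both $1-|\rho|$ and $|1+\rho|$ are comparable to $|x|^{-1/2}$, while $|1-\rho|\to2$. Therefore

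$$F(x)=O\big(|x|^{\sigma-\Delta_s-\Delta_t}\big).$$

The crossed channel gives the same bound for $\operatorname{Re}x\ge\frac12$. For small momenta the exponent is less than one, so $F$ is constant by Liouville's theorem.

In the diagonal case $F(0)=c(p_1,p_2)^2$, whereas the crossed channel gives $F(1)=c(p_2,-p_2)\,c(-p_1,p_1)=1$. Thus $c=1$ at small momenta. In general, $F=F(0)=c(p_1,p_2)\,c(-p_4,-p_3)=1$. ∎

### 3.2 From correlators to single neurons

Treat $y_1,\dots,y_4$ as independent variables. For $h\in\mathbb R^d$, let $\nabla_j$ be the second difference

$$\nabla_jg=g(y_j+h)+g(y_j-h)-2g(y_j).$$

On the sphere, "almost every quadruple" will refer to choosing a circle with uniform centre and angular radius, and then four uniform points on it.

**Lemma 2.** *Let $T$ be $\{1,3\}$ or a three-element subset of $\{1,2,3,4\}$. Suppose that $\prod_{j\in T}\nabla_j\log G$ vanishes at $y=0$, for all small $h$ and all cyclically ordered quadruples on circles. Then, for $\mathcal N$-almost every $f$ and almost every such quadruple, one of the increments $f(z_{j+1})-f(z_j)$ with $j\in T$ is zero.*

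*Proof.* Put $\delta_j=f_\eta(z_{j+1})-f_\eta(z_j)$, so that $\sum_jp_j\cdot f_\eta(z_j)=-\sum_jy_j\cdot\delta_j$. Apply $\prod_{j\in T}\nabla_j$ to the logarithm of the expression under the limit in (2.3).

The Gaussian term is quadratic in $y$ and is annihilated. So is each $\log Z_\eta(y_j-y_{j-1})$, which involves only two adjacent variables. On $\cos(\sum_j y_j\cdot\delta_j)$, the operator $\nabla_j$ acts as multiplication by $-2(1-\cos h\cdot\delta_j)$. The hypothesis thus says

$$\lim_{\eta\to0}\int\prod_{j\in T}(1-\cos h\cdot\delta_j)\,\mathcal N(df)=0 .$$

The integrand is nonnegative, and $f_\eta\to f$ at every Lebesgue point of $f$. Apply Fatou's lemma along a sequence $\eta\to0$, then Tonelli's theorem. For almost every $f$ and quadruple, the product formed from the unsmeared increments vanishes for all $h$ in a countable dense subset of a small ball. This is impossible if all the increments are nonzero. ∎

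### 3.3 Rigidity of the closed string

**Theorem 1.** *An ensemble on $S^2$ satisfying (C1)–(C3) has $\mathcal N=0$.*

*Proof.* Setting $F=1$ in (3.2) and comparing coefficients of $\rho$ gives

$$\big\langle\Psi_1(-p_4,-p_3),\Psi_1(p_1,p_2)\big\rangle=2(\sigma-\Delta_s-2\Delta_t)$$

at small momenta. Rotation by $\pi$ exchanges the two insertions and acts as $-1$ on level one. Hence $\Psi_1(p_2,p_1)=-\Psi_1(p_1,p_2)$. Comparing the momenta $(h,-h,h,-h)$ and $(-h,h,h,-h)$, we find $\Delta(2h)=4\Delta(h)$.

At $y_2=y_4=0$, the only term of $\log G_\Delta$ that involves both $y_1$ and $y_3$ is $\Delta(y_1-y_3)\log(1-x)$. Therefore

$$\nabla_1\nabla_3\log G\big|_{y=0}=\big(2\Delta(2h)-8\Delta(h)\big)\log(1-x)=0 .$$

By Lemma 2, almost every neuron satisfies $f(z_1)=f(z_2)$ or $f(z_3)=f(z_4)$ for almost every quadruple.

Suppose such an $f$ is not almost everywhere constant on a given circle. Then it takes disjoint sets of values on two subsets of positive length. Any two points from each subset can be labelled cyclically so that both $\{z_1,z_2\}$ and $\{z_3,z_4\}$ meet both subsets. This violates the property just obtained, so $f$ is constant on almost every circle.

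Two uniform points on our random circle have a law equivalent to the product of area measures. Hence $f$ is constant on the sphere. Since $\mathcal N$ lives on non-constant functions, it vanishes. ∎

## 4 Finite-width D-branes and open-string amplitudes on the disk

The proof of Theorem 1 exchanged two insertions by a rotation. No such rotation exists on the boundary of the disk, and this leaves room for non-Gaussian solutions.

### 4.1 The step network

Write $z=e^{i\theta}$. Describe an arc $I$ by its centre $\beta$ and its length $\omega\le\pi$, and put

$$d\kappa(I)=\frac{d\beta\,d\omega}{4\sin^2(\omega/2)} .$$

This is the Möbius-invariant measure $du\,dv/|e^{iu}-e^{iv}|^2$ on unordered pairs of endpoints. With $\Theta$ the step function, the network at cutoff $\epsilon$ is

$$X^\epsilon(\theta)=\sum_{i=1}^N a_i\,\Theta\big(\cos(\theta-\beta_i)-\cos(\omega_i/2)\big).\tag{4.1}$$

Here $N$ is Poisson with mean $n\pi\cot(\epsilon/2)$. The arcs are drawn from $\kappa$ restricted to $\omega\ge\epsilon$ and normalized. The output weights $a_i\in\mathbb R^d\setminus\{0\}$ have a symmetric law, and all these variables are independent. Let $\nu$ be $n$ times the law of $a_i$.

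More generally, let $\nu$ be a symmetric measure on $\mathbb R^d\setminus\{0\}$ with $\int\min(|a|,|a|^2)\,d\nu<\infty$, and let $\Sigma$ be a real positive semidefinite matrix. Define

$$\psi(p)=p\cdot\Sigma p+\int(1-\cos p\cdot a)\,\nu(da).\tag{4.2}$$

The **step ensemble** with data $(\Sigma,\nu)$ is given by

$$\mathbb E\,e^{i\langle X,\phi\rangle}=\exp\Big(-\int\psi\Big(\int_I\phi\Big)\,d\kappa(I)\Big).\tag{4.3}$$

Its intensity $\mathcal N$ is the image of $\nu\otimes\kappa$ under $(a,I)\mapsto a1_I$. The moment condition on $\nu$ is equivalent to (2.2), because $\int_0^\pi\min(1,|a|^2\omega^2)\,\omega^{-2}d\omega$ is comparable to $\min(|a|,|a|^2)$. Its Gaussian part is the free boundary field with covariance $-2\Sigma\log|z-z'|$, as one sees from Fejér's integral $\int|\int_Ie^{im\theta}d\theta|^2d\kappa=2\pi^2/|m|$.

To compute correlators, we represent $\psi$ as a squared distance. Introduce the real Hilbert space

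$$\mathcal K=\operatorname{ran}\Sigma\ \oplus\ \{\xi\in L^2(\nu;\mathbb C):\xi(-a)=\overline{\xi(a)}\}$$

and the map

$$b(y)=\Big(\Sigma^{1/2}y,\ \tfrac1{\sqrt2}(e^{iy\cdot a}-1)\Big),\qquad |b(y)-b(y')|^2=\psi(y-y').\tag{4.4}$$

The dimension of $\mathcal K$, which may be infinite, is

$$r=\operatorname{rank}\Sigma+\#\operatorname{supp}\nu .\tag{4.5}$$

For cyclically ordered insertions, put $y_j=p_1+\dots+p_j$ and $q_j=b(y_j)-b(y_{j-1})$. Then $\sum_jq_j=0$ and $|q_j|^2=\psi(p_j)$. By polarization, $2q_i\cdot q_j$ is the exponent $e_{ij}$ of (3.1) with $\Delta=\psi$.

**Theorem 2.** *For the finite network (4.1), with $\Sigma=0$ in (4.2), any conserved momenta and any points at angular distances at least $\epsilon$,*

$$\prod_j\Lambda^{\psi(p_j)}\ \mathbb E\exp\Big(i\sum_jp_j\cdot X^\epsilon(\theta_j)\Big)=\prod_{i<j}|z_{ij}|^{2q_i\cdot q_j},\tag{4.6}$$

*where $\log\Lambda=\frac\epsilon2\cot\frac\epsilon2-\log(2\sin\frac\epsilon2)$. Every step ensemble has $G=G_\psi$ at all multiplicities and satisfies (C1)–(C3).*

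*Proof.* By the Poisson formula, the expectation in (4.6) is $e^{-E_\epsilon}$, where

$$E_\epsilon=\int_{\omega\ge\epsilon}\psi\Big(\sum_{\theta_j\in I}p_j\Big)\,d\kappa(I).$$

We evaluate this for any $\psi$ of the form (4.2). The insertions in an arc are cyclically consecutive. So (4.4) and $\sum_j q_j=0$ give

$$\psi\Big(\sum_{\theta_j\in I}p_j\Big)=\Big|\sum_{\theta_j\in I}q_j\Big|^2=-\sum_{i<j}q_i\cdot q_j\,\big(1_I(\theta_i)-1_I(\theta_j)\big)^2 .$$

The arcs that separate two points at angular distance $\delta\in[\epsilon,\pi]$ have measure

$$\int_\epsilon^\pi\frac{2\min(\omega,\delta)}{4\sin^2(\omega/2)}\,d\omega=2\log\Big(2\Lambda\sin\frac\delta2\Big).$$

Hence

$$E_\epsilon=\log\Lambda\sum_j\psi(p_j)-\sum_{i<j}2q_i\cdot q_j\log|z_{ij}|,$$

which proves (4.6).

Now compare the smeared exponent obtained from (4.3) with $E_\epsilon$ at $\epsilon=\eta$. The integrands differ only for arcs with an endpoint within $\eta$ of some $\theta_j$. For small $\eta$, those shorter than $\sqrt\eta$ contribute a function of $p_j$ and $\eta$ alone, which is absorbed in $Z_\eta(p_j)$. The others have bounded integrand and measure $O(\sqrt\eta)$. Thus $G=G_\psi$, and (C1) follows.

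For (C2), use the Fock space of oscillators $\alpha_m$ over $\mathcal K$, with $[\alpha^A_m,\alpha^B_{-m}]=m\delta^{AB}$. To insertions at $-1<x_1<x_2<\dots<1$ with total momentum $P$, assign

$$\prod_{i<j}(x_j-x_i)^{2q_i\cdot q_j}\ \exp\Big(\sqrt2\sum_{m\ge1}\frac1m\sum_jx_j^m\,q_j\cdot\alpha_{-m}\Big)|b(P)\rangle .$$

The overlap of two such exponentials is $\prod_{i,j}(1-x_ix_j')^{-2q_i\cdot q_j'}$. The inner products therefore equal the reflected correlators. Dilations are generated by $\psi(P)$ plus the oscillator level, which gives (C3). ∎

### 4.2 Uniqueness of the architecture

**Theorem 3.** *An ensemble on $S^1$ satisfies (C1)–(C3) if and only if it is a step ensemble.*

*Proof.* One direction is Theorem 2. For the other, Lemma 1 shows that at small momenta the four-point $\log G$ is a sum of functions of two of the $y_j$ at a time. It is therefore annihilated by any three distinct $\nabla_j$. By Lemma 2, almost every neuron has the following property: for almost every cyclically ordered quadruple, at most two of its four increments are nonzero.

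Three distinct values in a quadruple would produce at least three nonzero increments. So $f$ takes only two values up to a null set, and $f=a1_E$ modulo constants. Four points alternating between $E$ and its complement would produce four nonzero increments. Hence no four density points of these two sets alternate, and $E$ is an arc up to a null set.

Write $f=a1_{(u,v)}$, and divide its mass equally between the two descriptions $(a,u,v)$ and $(-a,v,u)$. Applying (2.2) to $\cos\theta$ and $\sin\theta$ in each output direction gives

$$\int\min\big(1,|a|^2|e^{iu}-e^{iv}|^2\big)\,d\mathcal N<\infty.\tag{4.7}$$

For a Borel set $B$ bounded away from zero, the part with $a\in B$ is thus a locally finite invariant measure on ordered pairs of distinct points. The Möbius group is transitive on such pairs. This measure is therefore a constant multiple of $du\,dv/|e^{iu}-e^{iv}|^2$, and we call the constant $\frac12\nu(B)$. This defines a symmetric measure $\nu$ for which $\mathcal N$ is the image of $\nu\otimes\kappa$. The moment condition on $\nu$ follows from (4.7).

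It remains to determine $C$. Rotation invariance makes it diagonal in Fourier modes, with matrices $C_m$. Reflection invariance makes $C_m=C_{-m}$ real and symmetric. The generator $e^{i\theta}\partial_\theta$ changes the mode $X_{m+1}$ by $imX_m$. Invariance of the covariance of $X_{m+1}$ and $X_{-m}$ then gives $mC_m=(m+1)C_{m+1}$ for $m\ge1$. Hence $C_m=\Sigma/|m|$, which is the covariance $-2\Sigma\log|z-z'|$. ∎

### 4.3 The amplitudes

Take a brane with worldvolume $\mathbb R^{1,D-1}\times\mathbb R^d$. The first factor is described by free fields and the second by a step ensemble. A vertex operator carries momentum $(k_j,p_j)$, with mass shell $k_j^2+\psi(p_j)=1$. Put

$$Q_j=(k_j,q_j)\in\mathbb R^{1,D-1}\oplus\mathcal K,\qquad Q_j^2=1,\qquad \sum_jQ_j=0.$$

We omit the overall normalization and the momentum delta function. By Theorem 2, the amplitude for a fixed cyclic order is

$$\mathcal A_M=\int\frac{\prod_jd\theta_j}{\operatorname{Vol}SL(2,\mathbb R)}\ \prod_{i<j}|z_{ij}|^{2Q_i\cdot Q_j},\tag{4.8}$$

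defined as usual by meromorphic continuation in the exponents. With $s=-(k_1+k_2)^2$ and $t=-(k_2+k_3)^2$, the finite-width Veneziano amplitude is

$$\mathcal A_4=B\big(-s+\psi(p_1+p_2)-1,\ -t+\psi(p_2+p_3)-1\big).$$

Two examples with $\Sigma=0$ are:

| Output weight | $\psi(p)$ | $r$ |
|---|---|---|
| $d=1$, $a=\pm\sqrt{2/n}$ | $n\big(1-\cos(p\sqrt{2/n})\big)$ | $2$ |
| Gaussian, variance $2/n$ per component | $n\big(1-e^{-p^2/n}\big)$ | $\infty$ |

In both cases $\psi(p)\to p^2$ as $n\to\infty$, and we recover the disk amplitude of [11].

Equation (4.8) is also the ordinary amplitude for strings stretched between parallel branes at the transverse positions $b(y_j)\in\mathcal K$; compare [19]. For binary weights these branes lie on a circle of radius $\sqrt{n/2}$. The $1/n$ corrections measure the difference between a chord and an arc of that circle.

## 5 Excited states and the no-ghost theorem

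### 5.1 Residues at the excited levels

A **cluster** is an ordered list of $J\ge2$ real on-shell momenta, with energies of either sign. We require that none of its proper consecutive subchannels of two or more particles lies on a pole. For $0=x_1<\dots<x_J=1$, define

$$d\mu=\prod_{i<j}(x_j-x_i)^{2Q_i\cdot Q_j}\prod_{j=2}^{J-1}dx_j,\qquad A_m=\sum_jQ_jx_j^m,\qquad A_0=Q=\sum_jQ_j .$$

Integrals against $d\mu$ are defined by continuation in the exponents.

Take two clusters with the same total momentum, one incoming and one outgoing. Placing their insertions at $\lambda x_i$ and $1/x_j'$ turns (4.8) into

$$\int_0^1d\lambda\,\lambda^{Q^2-2}\iint d\mu\,d\mu'\ \exp\Big(2\sum_{m\ge1}\frac{\lambda^m}mA_m\cdot A_m'\Big).\tag{5.1}$$

The residue $R_\ell$ at $Q^2=1-\ell$ is the coefficient of $\lambda^\ell$ in the inner double integral. In particular,

$$R_1=2\iint A_1\cdot A_1',\qquad R_2=\iint\big[2(A_1\cdot A_1')^2+A_2\cdot A_2'\big].\tag{5.2}$$

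We call the amplitudes **ghost-free** if every $R_\ell$ is a positive semidefinite kernel on the clusters of each fixed total momentum with nonzero Minkowski part. This says that every residue is a sum over states of positive norm.

We need one integration by parts. For $m\ge1$ and any polynomial $g$ in the $x_j$,

$$\int d\mu\,\Big[\Big(\sum_{i=0}^mA_i\cdot A_{m-i}-Q^2+1-m\Big)g+\sum_j(x_j^{m+1}-x_j)\,\partial_jg\Big]=0.\tag{5.3}$$

To prove it, let $\xi(x)=x^{m+1}-x$, which vanishes at $0$ and $1$. Since $Q_j^2=1$, the divergence of $\sum_j\xi(x_j)\partial_j$ with respect to $d\mu$ is

$$\sum_{i,j}Q_i\cdot Q_j\,\frac{\xi(x_i)-\xi(x_j)}{x_i-x_j}-\xi'(0)-\xi'(1),$$

with diagonal terms read as derivatives. This equals the coefficient of $g$ in (5.3). Boundary terms vanish when the exponents are large, and the identity extends by continuation.

### 5.2 The critical number of weights

**Theorem 4.** *Let $D\ge3$. The amplitudes (4.8) of a step ensemble are ghost-free if and only if*

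$$D+\operatorname{rank}\Sigma+\#\operatorname{supp}\nu\ \le\ 26 .$$

*If the inequality fails, a ghost is detected at level two by amplitudes with at most six legs.*

*Proof of sufficiency.* This is the classical argument. We use the no-ghost theorem [2, 3]: in the Fock space of 26 free bosons with one timelike direction and real momentum $Q\ne0$, a state with $L_0=1$ that is annihilated by all $L_m$, $m\ge1$, has nonnegative norm.

If $D+r\le26$, embed $\mathbb R^{1,D-1}\oplus\mathcal K$ isometrically in $\mathbb R^{1,25}$. Let $g_\ell$ be the level-$\ell$ component of

$$\exp\Big(\sqrt2\sum_{m\ge1}\frac{A_m\cdot\alpha_{-m}}m\Big)|Q\rangle ,$$

where $\alpha_0=\sqrt2\,Q$. Put $\Phi=\int d\mu\,g_\ell$. By (5.1), $R_\ell=\langle\Phi',\Phi\rangle$, and $L_0=Q^2+\ell=1$ on the pole. For $1\le m\le\ell$, the oscillator algebra gives

$$L_mg_\ell=\Big(\sum_{i=0}^mA_i\cdot A_{m-i}+\sum_jx_j^{m+1}\partial_j\Big)g_{\ell-m}.$$

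The polynomial $g_{\ell-m}$ is homogeneous of degree $\ell-m$. Equation (5.3) therefore yields

$$L_m\Phi=(Q^2+\ell-1)\int d\mu\,g_{\ell-m}=0 .$$

Every linear combination of such states satisfies the same conditions, so $R_\ell$ is positive semidefinite.

*Proof of necessity.* The internal vectors $q_j$ are restricted to chords of the image of $b$. We must show that these suffice to produce a negative state. There are three steps.

**Step 1: the level-two residue.** Let $Q^2=-1$. Decompose $A_1=w-\tau Q$, with $w\perp Q$ and $\tau=Q\cdot A_1$, and define

$$S=\int d\mu\ w\otimes w,\qquad U=\int d\mu\ \tau w,\qquad T=\int d\mu\ \tau^2 .$$

Equation (5.3) with $m=1$ and $g=A_1$ gives

$$\int A_2=-2\int\tau A_1=-2U+2TQ .$$

With $m=2$ and $g=1$ it gives $\int(2Q\cdot A_2+A_1^2)=0$, that is, $\operatorname{tr}S=5T$. Substituting in (5.2),

$$R_2=\big(2\operatorname{tr}SS'-4U\cdot U'+2TT'\big)+\big(4U\cdot U'-4TT'\big),$$

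and so

$$R_2=2\Big(\operatorname{tr}SS'-\frac1{25}\operatorname{tr}S\,\operatorname{tr}S'\Big).\tag{5.4}$$

**Step 2: small momenta reach $r$ directions.** For every ball around the origin, the span $V$ of the vectors $b(y)$ with $y$ in that ball has dimension $r$.

Indeed, a trigonometric polynomial that vanishes $\nu$-almost everywhere vanishes on $\operatorname{supp}\nu$. Evaluation at a point of the support is therefore well defined on $V$. Take one $a$ from each pair $\pm a$ in the support. The functions $\cos(y\cdot a)-1$ and $\sin(y\cdot a)$, together with $\operatorname{rank}\Sigma$ independent components of $\Sigma^{1/2}y$, are linearly independent on any ball. So $V$ carries $r$ independent linear functionals. Since $V\subset\mathcal K$, its dimension is $r$.

**Step 3: a negative state.** Take total momentum $P=0$ in the neural directions and $(1,\vec0)$ in Minkowski space. Then $Q^\perp=\mathbb R^{D-1}\oplus\mathcal K$. Let $\mathcal S$ be the real span of the tensors $S$ of clusters with two or three particles. It is invariant under signed permutations of the $D-1$ spatial axes. Averaging over that finite group removes the mixed block of a tensor and makes its spatial block a multiple of the identity $\mathbf 1_{D-1}$.

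A two-particle cluster has $Q_{1,2}=\frac12Q\pm v$, with $v=(\vec k,b(y))$ and $v^2=\frac54$. Such a real $\vec k$ exists for all small $y$, and $S=v\otimes v$. Averaging at $y=0$ shows that $\mathbf 1_{D-1}\in\mathcal S$. Averaging at general small $y$ then shows that $b(y)\otimes b(y)\in\mathcal S$.

For three particles, take small $y_1,y_2$ and set

$$Q_1=\tfrac13Q+v_1,\qquad Q_2=\tfrac13Q+v_2-v_1,\qquad Q_3=\tfrac13Q-v_2,\qquad v_j=(\vec k_j,b(y_j)).$$

The mass-shell conditions are $v_1^2=v_2^2=\frac{10}9$ and $v_1\cdot v_2=\frac59$. For small $y_j$ they prescribe a positive definite Gram matrix for $\vec k_1,\vec k_2$. They can therefore be solved in $\mathbb R^{D-1}$, because $D\ge3$. With $x=x_2$,

$$d\mu=x^{-4/3}(1-x)^{-4/3}dx,\qquad w=-xv_1-(1-x)v_2,$$

and hence

$$S=B(\tfrac53,-\tfrac13)\,(v_1\otimes v_1+v_2\otimes v_2)+B(\tfrac23,\tfrac23)\,(v_1\otimes v_2+v_2\otimes v_1).$$

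Both coefficients are finite, and the second is nonzero. Average, and subtract the tensors already found. This gives

$$b(y_1)\otimes b(y_2)+b(y_2)\otimes b(y_1)\in\mathcal S .$$

So $\mathcal S$ contains every symmetric tensor over $V$. Suppose $D+r>26$. By Step 2 there is a finite-dimensional subspace $W\subset V$ with $N_W=D-1+\dim W>25$. The orthogonal projection onto $\mathbb R^{D-1}\oplus W$ belongs to $\mathcal S$. By (5.4), its norm is

$$2N_W\Big(1-\frac{N_W}{25}\Big)<0 .\qquad ∎$$

**A four-point check.** For two-particle clusters, (5.2) gives $R_2=2(v\cdot v')^2-\frac18$ directly. This agrees with (5.4), since $v^2=v'^2=\frac54$. It is proportional to $\cos^2\vartheta-\frac1{25}$, the familiar residue from which the number 26 is read off in the Veneziano amplitude [20].

Combining Theorems 3 and 4 gives a statement about general architectures.

**Corollary.** *Consider any ensemble on $S^1$ satisfying (C1)–(C3), together with $D\ge3$ free Minkowski directions.*

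1. *If $\mathcal N\ne0$ and the neurons have the form $a\varphi(\theta)$, with a centred Gaussian weight $a$ independent of the scalar feature $\varphi$, then the amplitudes contain a ghost.*
2. *Suppose that all $d$ directions fluctuate, and that the outputs of the finite-width neurons span $e$ directions. Ghost-freeness requires $e\le26-D-d$, the number of Dirichlet directions of the brane. Every $e\le d$ obeying this bound occurs at every width.*

*In particular, the space-filling brane has no ghost-free finite-width correction in this class.*

*Proof.* By Theorem 3 the ensemble is a step ensemble. In case 1 the jump of a neuron is a multiple of the Gaussian vector $a$. Thus $\nu$ has no atoms, and its support is infinite.

In case 2, symmetry gives $\#\operatorname{supp}\nu\ge2e$. Since all directions fluctuate, $\operatorname{rank}\Sigma\ge d-e$. Hence $r\ge d+e$. Equality holds for binary weights along $e$ coordinate axes and free fields along the others. Both claims now follow from Theorem 4. ∎

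### 5.3 Networks that also generate time

In [10, 11] one Euclidean network generates all the directions, and time is obtained by continuation. To follow that procedure, take $D=0$ and an $O(d)$-invariant step ensemble. Assume that $\int_{|a|>1}e^{c|a|}d\nu<\infty$ for all $c$. Then $\psi(p)=\chi(p^2)$ with $\chi$ entire, and the amplitudes continue to $p_j\in\mathbb R^{1,d-1}$.

We also assume that a tachyon mass shell exists, that is, $\chi(\mu_0)=1$ for some $\mu_0>0$. Gaussian weights with $n>1$ satisfy all these assumptions. Since $\chi(0)=0$ and $\chi'(0)>0$, there is a level-one pole at $P^2=0$.

**Theorem 5.** *Under these assumptions, if $d\ge3$ and $\nu\ne0$, the residue $R_1$ at $P^2=0$ is not positive semidefinite.*

*Proof.* Formula (5.2) continues to hold, with $b(y)$ now a formal vector obeying

$$2\,b(y)\cdot b(y')=\chi(y^2)+\chi(y'^2)-\chi\big((y-y')^2\big).$$

We exhibit a null state that fails to decouple. Fix null vectors $P,\bar P$ with $P\cdot\bar P=1$, and a vector $v$ orthogonal to both with $v^2=\mu_0$.

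For every real $\lambda$, the momenta $v+\lambda P$ and $P-v-\lambda P$ form a cluster with $A_1=b(P)-b(v+\lambda P)$. The difference between this cluster and the one at $\lambda=0$ has $R_1$-norm $2\chi(\lambda^2P^2)=0$. If $R_1$ were positive semidefinite, this difference would be orthogonal to every cluster. In other words, $b(v+\lambda P)\cdot\int d\mu'A_1'$ would be independent of $\lambda$.

To test this, take $t>0$ and a vector $u$ orthogonal to $P$ and $\bar P$ with $u^2=t+\frac34\mu_0$. Define $\beta$ by $2t\beta=\mu_0-u^2$, and put

$$y_1=u-t\bar P-\beta P,\qquad y_2=u+t\bar P+(1+\beta)P .$$

Then

$$y_1^2=(y_2-y_1)^2=(P-y_2)^2=\mu_0,\qquad y_2^2=(P-y_1)^2=\mu_0+2t .$$

The momenta $y_1$, $y_2-y_1$, $P-y_2$ thus form a cluster with

$$d\mu'=[x(1-x)]^{\gamma-1}dx,\qquad\gamma=\chi(\mu_0+2t)-1 .$$

As $\chi$ is analytic and non-constant, we may choose $t$ so that $0<|\gamma|<\frac12$. Then

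$$\int d\mu'A_1'=B(\gamma+1,\gamma)\,\big(2b(P)-b(y_1)-b(y_2)\big),$$

with a finite nonzero prefactor. Up to a nonzero factor and an additive constant, its product with $b(v+\lambda P)$ is

$$\chi\big((v-y_1)^2+2t\lambda\big)+\chi\big((v-y_2)^2-2t\lambda\big).$$

For $w\ge0$, equation (4.2) gives $\chi(w)\le\text{const}\,(1+w)$. Using $\cosh x-1\ge x^4/24$ and $\nu\ne0$, it also gives $\chi(-w)\le-c\,w^2$ with $c>0$. The displayed expression therefore tends to $-\infty$ as $\lambda\to+\infty$. It is not constant, so $R_1$ is not positive semidefinite. ∎

## 6 Conclusions and outlook

For Poisson networks of independent symmetric neurons obeying (C1)–(C3), we have determined all finite-width corrections to tree-level string amplitudes. There are none on the sphere. On the boundary of the disk the activation must be a step, and the corrections replace $p^2$ by the Lévy exponent of the output weights. With a separate free Minkowski factor of dimension $D\ge3$, the result is ghost-free exactly when $D+r\le26$.

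The ghost-free networks do not define new string theories. They describe ordinary open strings on a curved arrangement of branes, and the width sets the radius of curvature. Gaussian weights, which are harmless at infinite width, require infinitely many transverse directions at any finite width.

Condition (C3) is an assumption, and we have not derived it from the absence of ghosts. Architectures with non-integer levels, and networks whose neurons share random hidden layers, lie outside the classification. We have also constructed only the boundary field. A natural next step is to extend the step network into the bulk of the disk, which is needed for mixed open–closed amplitudes and for the brane tension left as a free constant in [11].
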